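# The Quantum Memory Needed to Compress a Quantum Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** With shared randomness, $n$ instances of a quantum measurement $M$ can be simulated on arbitrary inputs at a communication rate equal to its information gain $I(M)$ [Berta, Renes and Wilde, IEEE Trans. Inf. Theory 60, 7987 (2014)]. We ask how many qubits the sender must store if the systems reach her one at a time and classical memory is free. We consider finite-dimensional measurements with finitely many outcomes, with error measured in the diamond norm. If the memory tends to infinity but is $o(\log n)$, then the optimal rate equals the rate of *exact* simulation with variable-length messages. For an extremal measurement this is the maximal outcome entropy, so nothing improves on measuring each system and compressing the results. Memory growing faster than $\log n$ always attains $I(M)$, and for almost every measurement with at least three outcomes such growth is also necessary. Both converses hold for every fixed error below its maximal value. The proofs rest on an exact functional representation lemma for measurements and on an entropy inequality involving the modular flow.

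## I. Introduction

A quantum measurement usually produces more data than information. Part of the outcome is noise, which could have been generated before the system arrived. Measurement compression separates the two parts: a sender and a receiver draw the noise from shared randomness, and the sender communicates only the rest.

Following work of Massar and Popescu [1] and of Winter and Massar [2], Winter [3] found the optimal rate for many copies of a known state $\rho$. It is the mutual information
$$
I(\rho,M)=I(X:R)
$$
between the outcome $X$ of the measurement $M$ and a system $R$ purifying $\rho$. Berta, Renes and Wilde [4] removed all assumptions on the input. They showed that the optimal rate is then
$$
I(M)=\max_\rho I(\rho,M), \tag{1}
$$
and on this basis identified (1) as the information gain of $M$. Side information, one-shot protocols and distributed measurements have also been studied [5–7].

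These results allow the simulator a resource that the original apparatus does not need. The apparatus is finished with each system before it sees the next, whereas the simulator holds all $n$ systems coherently and measures them together. This suggests the following question:

> *How much quantum memory is needed to reduce the data of a measurement to its information gain?*

If the effects of $M$ commute, none is needed. The sender measures in their common eigenbasis and applies the classical reverse Shannon theorem [8]. In general she can compress blocks of fixed length, but the errors of the blocks accumulate, and controlling them by a union bound calls for blocks of length at least of order $\log n$. This does not show that a growing memory is necessary. The sender need not work in blocks, and she may combine a few persistent qubits with arbitrary classical processing.

Quantum memory has been counted in several neighboring problems. Refs. [9, 10] compress a single system relative to a family of later measurements. Refs. [11, 12] study learning with a bounded quantum register and free classical memory, which is the model adopted here. Ref. [13] studies devices that apply a channel repeatedly with limited memory and purity, without charging for communication. To our knowledge, no lower bound was known on the memory needed for the task of [3, 4].

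## II. Summary of Results

Let $R_k(M)$ be the optimal communication rate for simulating $M^{\otimes n}$ with vanishing diamond-norm error, when the sender sees each system once and keeps $k=k(n)$ qubits between arrivals. Shared randomness and classical memory are free. Let $I_{\rm ex}(M)$ be the optimal rate of expected communication when there is no memory restriction but no error is allowed. We prove the following.

- If $k\to\infty$ and $k=o(\log n)$, then $R_k(M)=I_{\rm ex}(M)$ for every $M$ (Theorem 5).
- If $k/\log n\to\infty$, then $R_k(M)=I(M)$ for every $M$ (Theorem 8).
- For almost every $M$ with at least three outcomes, $R_k(M)=I(M)$ holds *only* if $k/\log n\to\infty$. With $k=\lceil\mu\log n\rceil$ and $\mu\ge1$, the excess rate lies between constant multiples of $1/\mu$ and $1/\sqrt\mu$ (Theorem 8).

Thus a sender with sublogarithmic memory gains nothing from being allowed an error, beyond the conversion of variable-length messages to fixed length. For example, the tetrahedral qubit measurement has information gain one bit, but it costs the full two bits with $o(\log n)$ qubits. We also give measurements in dimension $d$ with information gain at most $\log3$ that cost at least $\log d$ with such a memory.

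The achievability statements follow by blocking, and the main work lies in the converses. We first extract from any protocol a single block on which the error is polynomially small in $n$, even if the overall error is a constant. For a short block, we remove the memory and the remaining error at little cost, which produces an exact simulation. For a longer block, we show that such high accuracy forces extra communication whenever the input state fails to commute with the conditional states of the reference.

Section III fixes notation, and Section IV proves two one-shot bounds. Section V contains the main theorems. Section VI treats examples, and Section VII lists what remains open. Supporting results are in the appendices.

## III. Preliminaries

**States, Measurements, Distance Measures.** Logarithms are to base 2, and $\|\cdot\|$ is the operator norm. We write $D(\tau\|\sigma)=\operatorname{tr}[\tau(\log\tau-\log\sigma)]$ and $F(\tau,\tau')=\|\sqrt\tau\sqrt{\tau'}\|_1$. The measurement $M=\{M_x\}_{x\in\mathcal X}$ is a POVM on a space $A$ of finite dimension $d\ge2$, with $2\le|\mathcal X|<\infty$. We identify it with its quantum-to-classical channel. An instrument is a finite family of completely positive maps whose sum is trace preserving. "Almost every" refers to Lebesgue measure on the convex set of POVMs with given $d$ and $\mathcal X$.

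**Information Gain.** For a state $\rho$, put $\omega_x=\sqrt\rho M_x\sqrt\rho$ and $p(x)=\operatorname{tr}\omega_x$. Up to transposition, the $\omega_x$ are the unnormalized conditional states of the reference, so
$$
I(\rho,M)=\sum_xp(x)\,D\big(\omega_x/p(x)\,\|\,\rho\big). \tag{2}
$$
We call $\rho$ *noncommuting for $M$* if $[\rho,\omega_x]\neq0$ for some $x$.

**Decompositions.** Let $G=\{G_x\}$ be a finite family of positive operators. A *decomposition* of $G$ consists of a finitely valued random variable $U$ and positive operators $G^U_x$ such that
$$
\mathbb E\,G_x^U=G_x,\qquad \sum_xG^U_x=\sum_xG_x\ \text{ for every value of }U .
$$
If $\sigma$ is a state for which $x\mapsto\operatorname{tr}[\sigma G_x]$ is a probability distribution, let $H(\sigma,G)$ be its entropy. Define
$$
H_*(\sigma,G)=\inf\mathbb E\,H(\sigma,G^U),
$$
with the infimum over decompositions. For a POVM, this is a nonnegative concave function of $\sigma$.

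**Exact Simulation.** An exact simulation of a POVM $N$ is a decomposition $N^U$ together with a prefix code for each value of $U$, with lengths $\ell_U(x)$. Alice and Bob share $U$. Alice measures $N^U$ and sends the codeword of the outcome. The optimal cost and rate are
$$
C_{\rm ex}(N)=\inf\,\max_\sigma\ \mathbb E\sum_x\ell_U(x)\operatorname{tr}[\sigma N^U_x],\qquad
I_{\rm ex}(M)=\inf_m\frac1mC_{\rm ex}(M^{\otimes m}).
$$
Concatenating codewords shows that $C_{\rm ex}$ is subadditive, so the last infimum is also a limit.

**Lemma 1.** *For every POVM $N$,*
$$
\sup_\sigma H_*(\sigma,N)\le C_{\rm ex}(N)\le\sup_\sigma H_*(\sigma,N)+2 .
$$

*Proof.* The operators $\mathbb E\sum_x\ell_U(x)N_x^U$ form a convex set, so the minimax theorem lets us exchange the infimum and the maximum. For fixed $\sigma$ and $U$, every prefix code has expected length at least the entropy. A Shannon code for the equal mixture of the outcome distribution and the uniform distribution exceeds the entropy by at most two bits. ∎

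## IV. Exact Compression and the Modular Flow

We begin with two one-shot statements. The first concerns a measurement performed in two stages, where the first stage leaves a classical record $W$ and a small quantum system. It shows that the measurement can be decomposed exactly at a cost close to $I(W:X)$.

The case $r=1$ is a version of the classical results of Harsha *et al.* [14] and of Li and El Gamal [15]. Our sampling probabilities come from $\ell_1$ subspace sampling [16]. Correcting an approximate simulation by a small admixture is familiar from exact channel synthesis [17].

**Lemma 2.** *Let $\{G_{w,x}\}$ be a finite family of positive operators, and let $\sigma$ be a state such that $p(w,x)=\operatorname{tr}[\sigma G_{w,x}]$ is a probability distribution. Suppose that $x$ takes at most $2^L$ values, where $L\geq1$ is an integer. Suppose also that for each $w$ the real span of $\{G_{w,x}\}_x$ has dimension at most $r$. Then $G_x=\sum_wG_{w,x}$ has a decomposition with*
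$$
\mathbb E\,H(\sigma,G^U)\le I(W:X)_p+3\log r+5\log L+9 .
$$

*Proof.* The idea is to let $U$ select a sparse set of outcomes for each $w$. Reweighting the selected operators nearly preserves their sum, and a small correction restores it exactly.

Put $\eta=1/L$ and $\Gamma=\{1,\frac12,\dots,2^{-L}\}$. Let $U=(u_x)_x$ have independent entries in $\Gamma$ with $\Pr(u_x\le\theta)=\theta$ for all $\theta\in\Gamma$. Then $\mathbb E[1/u_x]=1+L/2\le2L$.

Fix $w$. The vectors $(\operatorname{tr}[OG_{w,x}])_x$, with $O$ Hermitian, form a real space $\mathcal V$ of dimension at most $r$. By Auerbach's lemma, $\mathcal V$ has a basis $\{v^j\}$ with $\|v^j\|_1=1$ in which every coefficient of any $v\in\mathcal V$ has modulus at most $\|v\|_1$. Let $\theta_x$ be the smallest element of $\Gamma$ that is at least $\min\{1,r^2L^4\sum_j|v^j_x|\}$. Then
$$
\sum_x\theta_x\le2r^3L^4+1\le3r^3L^4. \tag{3}
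$$
Put $\xi_x=1\{u_x\le\theta_x\}/\theta_x$. These variables are independent with mean one, and
$$
\operatorname{Var}\langle v^j,\xi\rangle\le\sum_{x:\theta_x<1}\frac{(v_x^j)^2}{\theta_x}\le\frac1{r^2L^4}.
$$
Let $\mathbf 1$ be the all-ones vector. It follows that $\Delta=\sum_j|\langle v^j,\mathbf 1-\xi\rangle|$ has mean at most $\eta^2$, so the event $\mathcal G=\{\Delta\le\eta\}$ has probability at least $1-\eta$.

On $\mathcal G$, the functional $v\mapsto\langle v,\mathbf1-\xi\rangle$ has norm at most $\eta$ on $(\mathcal V,\|\cdot\|_1)$. The Hahn–Banach theorem gives a vector $\delta$ with
$$
\max_x|\delta_x|\le\eta,\qquad\langle v,\xi+\delta\rangle=\langle v,\mathbf1\rangle\quad\text{for all }v\in\mathcal V. \tag{4}
$$
Let $b=\xi+\delta$ on $\mathcal G$ and $b=\mathbf1$ otherwise. Then $\sum_xb_xG_{w,x}=\sum_xG_{w,x}$ always, and $\mathbb Eb_x\le1+2\eta$. Define
$$
\hat b_x=1+\frac{b_x-\mathbb Eb_x}{1+3\eta},\qquad \xi'_x=\frac{1_{\mathcal G}\,\xi_x}{1+3\eta}.
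$$
The weights $\hat b_x$ have mean one, preserve the sum of the operators, and satisfy $\hat b_x\ge\xi_x'\ge0$. Since $(p(w,x))_x\in\mathcal V$, (4) also gives
$$
\mathbb E\sum_xp(w,x)\xi'_x\ge\frac{(1-\eta)^2}{1+3\eta}\,p(w)\ge(1-5\eta)\,p(w). \tag{5}
$$

We carry out this construction for every $w$, using the same $U$. Then $G^U_x=\sum_w\hat b_{w,x}G_{w,x}$ is a decomposition of $G$.

Let $q$ be the marginal of $X$, and put $Z=\sum_xq(x)/u_x$. We bound $H(\sigma,G^U)$ by the cross entropy with the equal mixture of $q(x)/(u_xZ)$ and the uniform distribution. Use the first component for the weight $\xi'$ and the second for the weight $\hat b-\xi'$. By (5) and $\xi'\le\xi$,
$$
\mathbb E\,H(\sigma,G^U)\le1+5\eta L+\sum_{w,x}p(w,x)\,\mathbb E\Big[\xi_{w,x}\log\frac{u_xZ}{q(x)}\Big].
$$
When $\xi_{w,x}\ne0$, the argument of the logarithm is at most $1+\theta_{w,x}Z_x/q(x)$, where $Z_x=Z-q(x)/u_x$. The variable $Z_x$ is independent of $u_x$ and has mean at most $2L$. Two applications of Jensen's inequality and (3) therefore bound the sum by
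$$
\sum_{w,x}p(w,x)\log\frac{q(x)+2L\theta_{w,x}}{q(x)}\le I(W:X)_p+\log(1+6r^3L^5).
$$
The claim follows. ∎

The second statement shows that the max-relative entropy exceeds the relative entropy by a large amount if the flow $\sigma^{is}$ quickly makes a state almost orthogonal to itself. The mechanism is the one behind Khalfin's bound on decay for Hamiltonians bounded below [18]. The use of Hirschman's theorem to prove entropy inequalities follows [19, 20].

**Lemma 3.** *Let $\tau$ and $\sigma$ be states with $\sigma$ invertible and $\tau\le\lambda\sigma$. Then*
$$
\log\lambda\ge D(\tau\|\sigma)+\int_{-\infty}^\infty\frac{\pi}{4\sinh^2(\pi s/2)}\,\log\frac1{F(\tau,\sigma^{is}\tau\sigma^{-is})}\,ds .
$$

*Proof.* Let $g(z)=\lambda^{-z}\operatorname{tr}[\tau^{1+z}\sigma^{-z}]$, with powers of $\tau$ taken on its support. In eigenbases $\{e_i\}$ of $\tau$ and $\{f_j\}$ of $\sigma$,
$$
g(z)=\sum_{i,j}\tau_i|\langle e_i|f_j\rangle|^2\Big(\frac{\tau_i}{\lambda\sigma_j}\Big)^z .
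$$
The coefficients form a probability distribution. Thus $g$ is bounded on the strip $0\le\operatorname{Re}z\le1$, and Jensen's inequality gives $\log g(\theta)\ge\theta\,(D(\tau\|\sigma)-\log\lambda)$ for $0<\theta<1$.

Since $\sqrt\tau\sigma^{-1}\sqrt\tau\le\lambda\mathbb 1$, we have $|g(1+is)|\le g(1)\le1$. On the other boundary,
$$
|g(is)|=\big|\operatorname{tr}[\tau^{is}\sqrt\tau\sigma^{-is}\sqrt\tau]\big|\le\|\sqrt\tau\sigma^{-is}\sqrt\tau\|_1=F(\tau,\sigma^{is}\tau\sigma^{-is}).
$$
Hirschman's theorem (Proposition 14) now yields
$$
\log\lambda-D(\tau\|\sigma)\ge\int\frac{\sin\pi\theta}{2\theta(\cosh\pi s-\cos\pi\theta)}\log\frac1{F(\tau,\sigma^{is}\tau\sigma^{-is})}\,ds .
$$
The integrand is nonnegative. Let $\theta\to0$ and apply Fatou's lemma. ∎

## V. Streaming Measurement Compression

**Definition 1 (Streaming Compression).** In an $(n,k,c,\varepsilon)$ compression of $M$, Alice and Bob share a finitely valued random variable $\Lambda$, and Alice has a register $Q$ of $k$ qubits. The systems $A_1,\dots,A_n$ arrive in order. At step $i$, Alice applies an instrument from $QA_i$ to $Q$, chosen according to $\Lambda$ and all earlier outcomes. After the last step she sends one of at most $2^c$ messages, determined by $\Lambda$ and her outcomes. Bob computes an element of $\mathcal X^n$ from the message and $\Lambda$. The resulting channel $\mathcal P$ must satisfy
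$$
\tfrac12\|\mathcal P-M^{\otimes n}\|_\diamond\le\varepsilon .
$$

A final measurement of $Q$ can be included in the last instrument. Private randomness of Bob can be included in $\Lambda$, so the feedback and non-feedback tasks of [4] coincide here. Workspace used within a step is not counted.

**Definition 2 (Optimal Rate).** For a sequence $k=k(n)$, the rate $R_k(M)$ is the infimum of $\limsup_n c_n/n$ over sequences of $(n,k(n),c_n,\varepsilon_n)$ compressions with $\varepsilon_n\to0$.

Both converses start from the next lemma. A protocol with overall error $\varepsilon$ may have error $\varepsilon$ on every block, for instance by aborting at random. We remove this error by conditioning on the success of a test performed on other blocks. The chain-rule argument that controls the conditioning is borrowed from parallel repetition [21].

**Lemma 4.** *For each $\varepsilon<1$ there is a constant $K$ with the following property. Consider an $(n,k,c,\varepsilon)$ compression and a block length $m$ with $B=\lfloor n/m\rfloor\ge K$, and put $\beta=B^{-1/5}$. Let $\{\nu(y),\varphi_y\}$ be a finite ensemble of states on $A^{\otimes m}$. Let $f(y,x)$, for $x\in\mathcal X^m$, take values in the unit ball of a Euclidean space, and put*
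$$
f_0=\sum_{y,x}\nu(y)\operatorname{tr}[\varphi_yM^{\otimes m}_x]\,f(y,x).
$$
*Then there are finitely valued random variables $T,Y,W,X$ with*
$$
\Pr(y,w,x\,|\,t)=\nu(y)\operatorname{tr}[\varphi_yG^t_{w,x}],\qquad G^t_{w,x}=\alpha_t^{-1}(\Phi^t_w)^\dagger(\Theta^t_{w,x}). \tag{6}
$$
*Here $\alpha_t>0$, the family $\{\Phi_w^t\}_w$ is an instrument from $A^{\otimes m}$ to $Q$, and the $\Theta^t_{w,x}$ are positive with $\sum_x\Theta^t_{w,x}\le\mathbb 1_Q$. Moreover:*

*(a) $I(W:X|T)\le(1+K\beta)\,c/B$;*

*(b) $|\mathbb Ef(Y,X)-f_0|\le K\beta$;*

*(c) $\sum_{t,y}|\Pr(t,y)-\Pr(t)\nu(y)|\le K\beta$;*

*(d) $\mathbb E[1/\alpha_T]\le K$.*

*Proof.* Draw $Y_1,\dots,Y_B$ independently from $\nu$, and feed $\varphi_{Y_j}$ into the $j$th block. Any remaining systems receive a fixed state. Let $W_j$ be Alice's outcomes during block $j$, and let $X_j$ be Bob's output for that block. Independently, form a set $S$ by including each block with probability $\gamma=B^{-1/2}$, and choose a uniformly random block $J$. Call the joint law $P$. Define
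$$
\hat f=\frac1{\gamma B}\sum_{j\in S}f(Y_j,X_j),\qquad\bar f=\frac1B\sum_jf(Y_j,X_j),\qquad E=\{|\hat f-f_0|\le\beta\}.
$$

For the ideal measurement the pairs $(Y_j,X_j)$ are independent, and $\mathbb E|\hat f-f_0|^2\le1/(\gamma B)=B^{-1/2}$. Chebyshev's inequality and the error condition give
$$
P(E)\ge1-\varepsilon-B^{-1/10}\ge(1-\varepsilon)/2
$$
for large $B$. Averaging over $S$ alone shows that $\mathbb E_P|\hat f-\bar f|^2\le B^{-1/2}$.

Put $T_j=(\Lambda,S,Y_{<j},W_{<j})$, $T=(J,T_J)$ and $(Y,W,X)=(Y_J,W_J,X_J)$. Let $P'=P(\cdot\,|E)$ and $P''=P'(\cdot\,|J\notin S)$. We claim that these variables have the stated properties under $P''$. All implied constants below depend only on $\varepsilon$. In particular $P'(J\in S)=O(\gamma)$, so $P'$ and $P''$ are $O(\gamma)$-close in total variation.

To prove (6), fix a value $t$ of $T$ with $P''(t)>0$, and let $j\notin S$ be its block. The value $t$ fixes the state of $Q$ before block $j$, and $Y_j$ is independent of it. Alice's action on the block is therefore an instrument $\{\Phi^t_w\}_w$. Given $t$ and $w$, the rest of the experiment is a measurement of $Q$ that does not depend on $Y_j$. Its result determines $X_j$, and it also determines whether $E$ occurs, because $j\notin S$. Let $\Theta^t_{w,x}$ be the effect for the event that $X_j=x$ and $E$ occurs, and let $\alpha_t=P(E|t)$. This gives (6). Since $P''(t)=P(t)\alpha_t/P(E,J\notin S)$, property (d) follows.

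Under $P'$, Bob's full output $\mathbf X$ still takes at most $2^c$ values given $\Lambda$. Hence, under $P'$,
$$
c\ge H(\mathbf X|\Lambda S)\ge\sum_jI(Y_jW_j:\mathbf X|T_j)\ge B\,I(W:X|T).
$$
The event $J\notin S$ is determined by $T$, and (a) follows.

We have $|\mathbb E_{P'}f(Y,X)-f_0|\le\mathbb E_{P'}|\bar f-f_0|\le\beta+B^{-1/4}/P(E)$, which gives (b).

Finally, $Y_j$ is independent of $T_j$ under $P$. The chain rule for relative entropy therefore gives
$$
\log\frac1{P(E)}=D(P'\|P)\ge\sum_j\mathbb E_{P'}D(P'_{Y_j|T_j}\|\nu)=B\,D(P'_{TY}\|P'_T\otimes\nu).
$$
Pinsker's inequality gives (c). ∎

### A. Sublogarithmic Memory

**Theorem 5.** *Let $M$ be any measurement. If $k(n)\to\infty$ and $k(n)=o(\log n)$, then*
$$
R_k(M)=I_{\rm ex}(M).
$$

*Proof.* Proposition 6 gives the lower bound, and Proposition 7 gives the upper bound. ∎

**Proposition 6 (Converse).** *For every $M$ and $\varepsilon<1$ there is a constant $K'$ such that, for all sufficiently large $n$, every $(n,k,c,\varepsilon)$ compression satisfies*
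$$
\frac cn\ge I_{\rm ex}(M)-K'\,\frac{k+\log\log n}{\log n}.
$$

*Proof.* We extract a short block, remove its memory with Lemma 2, and round the result to an exact decomposition. The symbol $\kappa$ denotes constants that depend only on $M$. Let $m=\lfloor a_0\log n\rfloor$, with $a_0>0$ to be chosen, and let $N=M^{\otimes m}$.

By Lemma 1 there is a state $\varphi_0$ with $H_*(\varphi_0,N)\ge mI_{\rm ex}(M)-3$. Fix $d^2$ states that form a basis of the Hermitian operators on $A$. Our ensemble prepares $\varphi_0$ with probability $1-1/m$, and otherwise prepares a uniformly random $m$-fold product of the basis states. By concavity, its average state $\sigma$ satisfies
$$
H_*(\sigma,N)\ge mI_{\rm ex}(M)-O(1). \tag{7}
$$
Expanding in the dual product basis shows that every Hermitian $O$ on $A^{\otimes m}$ obeys
$$
\|O\|\le\kappa^m\sum_y\nu(y)\,|\operatorname{tr}[\varphi_yO]|. \tag{8}
$$

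Apply Lemma 4, with the $f(y,x)$ equal to distinct orthonormal vectors, and put $G^t_x=\sum_wG^t_{w,x}$. Properties (b) and (c), combined with (8), give
$$
\max_x\|\mathbb EG^T_x-N_x\|\le\zeta,\qquad\mathbb E\Big\|\sum_xG_x^T-\mathbb 1\Big\|\le\zeta,\qquad\zeta=K\kappa^m\beta. \tag{9}
$$

By (6), for fixed $t$ and $w$ the operators $G^t_{w,x}$ lie in a linear image of the Hermitian operators on $Q$. Lemma 2 thus applies for each $t$, with $r=4^k$ and $L=\lceil m\log|\mathcal X|\rceil$. Writing $V=(T,U)$, we obtain families $G^V$ with
$$
\mathbb E\,H(\sigma,G^V)\le I(W:X|T)+6k+O(\log m). \tag{10}
$$
Decompositions preserve means and sums, so (9) also holds for $G^V$.

Lemma 12 now provides an exact decomposition $N^V$ of $N$ with
$$
\mathbb E\sum_x\|N^V_x-G^V_x\|\le\kappa^m\zeta^{1/4}.
$$
Since $\beta=\lfloor n/m\rfloor^{-1/5}$, we can choose $a_0$ so that the right-hand side is at most $n^{-1/40}$ for large $n$. Two distributions on $\mathcal X^m$ at total variation distance $\delta$ have entropies within $1+\delta m\log|\mathcal X|$ of each other. Combining this with (7), (10) and property (a), we obtain
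$$
mI_{\rm ex}(M)\le(1+K\beta)\,\frac cB+6k+O(\log m).
$$
Dividing by $m$ and using $mB\ge n-m$ proves the claim. ∎

**Proposition 7 (Achievability).** *For every $M$ and $\delta>0$ there is a constant $k_0$ such that $(n,k_0,n(I_{\rm ex}(M)+\delta),\varepsilon_n)$ compressions exist with $\varepsilon_n\to0$.*

*Proof.* Choose $m$ and an exact simulation of $M^{\otimes m}$ whose expected length is at most $m(I_{\rm ex}(M)+\delta/2)$ on every input. Alice collects $m$ systems at a time, runs this simulation with fresh shared randomness, and concatenates the codewords. She measures any remaining systems directly. This needs at most $k_0=m\lceil\log d\rceil$ qubits.

Conditioned on all earlier randomness and outcomes, the next block is in some state independent of the fresh randomness. Its conditional expected length therefore obeys the same bound, even for entangled inputs. The lengths are bounded, so by the Azuma–Hoeffding inequality their total exceeds $n(I_{\rm ex}(M)+\delta)$ with probability $e^{-\Omega(n)}$, uniformly over inputs. Alice sends a default message in that event and pads her message otherwise. The error is at most the maximal overflow probability. ∎

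### B. Logarithmic Memory

**Theorem 8.** *Let $M$ be any measurement.*

*(i) There is $a_+>0$ such that, for every $\mu\ge1$, if $k(n)\ge\mu\log n$ for all large $n$, then*
$$
R_k(M)\le I(M)+a_+/\sqrt\mu .
$$
*In particular, $R_k(M)=I(M)$ whenever $k(n)/\log n\to\infty$.*

*(ii) Suppose that some maximizer in (1) is noncommuting for $M$. There is $a_->0$ such that, for every $\mu\ge1$, if $k(n)\le\mu\log n$ for infinitely many $n$, then*
$$
R_k(M)\ge I(M)+a_-/\mu .
$$

*(iii) If $|\mathcal X|\ge3$, then for almost every $M$ the equality $R_k(M)=I(M)$ holds if and only if $k(n)/\log n\to\infty$.*

*Proof.* The bound $R_k(M)\ge I(M)$ holds without any memory restriction [3, 4]. Part (ii) follows from Proposition 9, and part (i) from Proposition 10. By Proposition 13, the hypothesis of (ii) holds for almost every $M$ when $|\mathcal X|\geq3$. This gives (iii). ∎

**Proposition 9 (Converse).** *Let $\rho$ be noncommuting for $M$. There is $a_->0$, depending only on $\rho$ and $M$, with the following property. For fixed $\mu\ge1$ and $\varepsilon<1$, every $(n,k,c,\varepsilon)$ compression with $k\le\mu\log n$ satisfies*
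$$
c/n\ge I(\rho,M)+a_-/\mu-o(1)\qquad(n\to\infty).
$$

*Proof.* The idea is to apply Lemma 3 to the conditional states of a block of length $m$. The flow moves these states to polynomially small fidelity within a time of order $\sqrt{(\log n)/m}$. This costs of order $\sqrt{m\log n}$ extra bits, of which the memory can offset only about $k$.

We use only inputs supported on the support of $\rho$, so we may compress $M$ to that space and assume that $\rho$ is invertible. Choose $x_*$ with $[\rho,\omega_{x_*}]\ne0$, and define
$$
O=i[\ln\rho,\omega_{x_*}],\qquad O_s=\rho^{-is}O\rho^{is},\qquad h(s)=\operatorname{tr}[O_s\,\omega_{x_*}].
$$
The operator $O$ is Hermitian and nonzero, and $h'(0)=\operatorname{tr}O^2>0$. Hence there are $a_1>0$ and $s_1\in(0,1]$ with $h(s)\ge h(0)+2a_1s$ on $[0,s_1]$. Put
$$
m=\lceil K_2\mu^2\log n\rceil,\qquad s_0=K_1\sqrt{(\log n)/m},\qquad\sigma=\rho^{\otimes m},
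$$
where $K_1=2\|O\|/a_1$ and $\sqrt{K_2}=616K_1/s_1$. In particular $2s_0\le s_1$.

*The test.* For $x\in\mathcal X^m$, let $\Pi_s(x)$ be the spectral projector of
$$
\frac1m\sum_{i:\,x_i=x_*}(O_s)_{A_i} \tag{11}
$$
onto eigenvalues at least $h(0)+a_1s_0$. Then $\Pi_s(x)=\sigma^{-is}\Pi_0(x)\sigma^{is}$.

Let $\{\Xi_y\}$ be the POVM that performs one of the following, each with probability $1/3$, and records its choices and results in $y$:

1. Measure a fixed informationally complete POVM on every system.
2. Measure $O_0$ on every system.
3. Choose $s$ uniformly from the grid $\{s_0(1+j/n):0\le j<n\}$, and measure $O_s$ on every system.

Define an ensemble by $\nu(y)\varphi_y=\sqrt\sigma\,\Xi_y\sqrt\sigma$. In case 1, let $f(y,x)$ be the empirical joint distribution of the results and the letters of $x$. In cases 2 and 3, the results determine a value of (11). In case 2, let $f$ indicate that this value is at least $h(0)+a_1s_0$. In case 3, let $f$ indicate that it is smaller than this threshold. The three cases use disjoint coordinates, so $|f|\le1$.

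For the ideal measurement, the value of (11) is an average of $m$ independent variables of mean $h(s)$ and modulus at most $\|O\|$. By Hoeffding's inequality, each indicator has ideal mean at most
$$
\exp\big(-ma_1^2s_0^2/(2\|O\|^2)\big)\le1/n. \tag{12}
$$
We apply Lemma 4 to this ensemble and this $f$.

*Domination.* Let $L=\lceil m\log|\mathcal X|\rceil$, and let $b(t,w,x)$ be the smallest integer power of two that is at least $\max\{\operatorname{tr}\Theta^t_{w,x},2^{-L}\}$. This function takes at most $k+L+1$ values, and $\sum_xb(t,w,x)\le2^{k+2}$. Let $\mathsf b=b(T,W,X)$ and $Z=(T,X,\mathsf b)$. For each value $z=(t,x,b)$ of positive probability, define the state
$$
\tau_z=\frac1{\Pr(x,b|t)}\sum_{w:\,b(t,w,x)=b}\sqrt\sigma\,G^t_{w,x}\sqrt\sigma .
$$
By (6),
$$
\Pr(y|z)=\operatorname{tr}[\Xi_y\tau_z]. \tag{13}
$$
In the sum defining $\tau_z$ we have $\Theta^t_{w,x}\le b\mathbb 1$. Since $\sum_w(\Phi^t_w)^\dagger(\mathbb 1)=\mathbb 1$, it follows that
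$$
\tau_z\le\lambda_z\sigma,\qquad\lambda_z=\frac b{\alpha_t\Pr(x,b|t)} .
$$
Jensen's inequality gives $\mathbb E\log\mathsf b+H(X|TW)\le k+2$. Together with property (d), this yields
$$
\begin{aligned}
\mathbb E\log\lambda_Z&=\mathbb E\log\mathsf b+H(X\mathsf b|T)+\mathbb E\log(1/\alpha_T)\\
&\le I(W:X|T)+k+O(\log\log n).
\end{aligned}\tag{14}
$$

*Relative entropy.* Let $\tau_Z^{(i)}$ be the $i$th marginal of $\tau_Z$, and let $X^{(i)}$ be the $i$th letter of $X$. For $x\in\mathcal X$ put
$$
\bar\omega_x=\frac1m\sum_i\mathbb E\big[1\{X^{(i)}=x\}\,\tau^{(i)}_Z\big].
$$
By (13), property (b) for case 1, and informational completeness, $\|\bar\omega_x-\omega_x\|=O(\beta)$.

Subadditivity of entropy gives $D(\tau_Z\|\sigma)\ge\sum_iD(\tau_Z^{(i)}\|\rho)$. By convexity, the mean of this sum is at least $m$ times the expression (2), with $\bar\omega_x$ and $\operatorname{tr}\bar\omega_x$ in place of $\omega_x$ and $p(x)$. Fannes' inequality in fixed dimension then gives
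$$
\mathbb E\,D(\tau_Z\|\sigma)\ge mI(\rho,M)-O\big(m\beta\log(1/\beta)\big)=mI(\rho,M)-o(1). \tag{15}
$$

*Fidelity.* Write $F_s=F(\tau_Z,\sigma^{is}\tau_Z\sigma^{-is})$. Monotonicity of the fidelity under the test $\Pi_0(X)$ gives
$$
F_s\le\sqrt{\operatorname{tr}[\tau_Z\Pi_0(X)]}+\sqrt{\operatorname{tr}[\tau_Z(\mathbb 1-\Pi_s(X))]}.
$$
By (12), (13) and property (b), both traces have mean $O(\beta)$ when $s$ is uniform on the grid. Also, $F_s=\|\sqrt{\tau_Z}\sigma^{is}\sqrt{\tau_Z}\|_1$ is Lipschitz in $s$ with constant $\|\ln\sigma\|=O(m)$. Therefore, for large $n$,
$$
\frac1{s_0}\int_{s_0}^{2s_0}\mathbb EF_s\,ds=O(\sqrt\beta+m/n)\le n^{-1/11}.
$$
The kernel in Lemma 3 is at least $1/(7s^2)$ for $0<s\le1$. Restricting the integral to $[s_0,2s_0]$ and applying Jensen's inequality, we find
$$
\mathbb E\log\lambda_Z-\mathbb E\,D(\tau_Z\|\sigma)\ge\frac{\log n}{308\,s_0}=\frac{\sqrt{m\log n}}{308K_1}\ge2\mu\log n. \tag{16}
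$$

Combining (14)–(16) with property (a) and $k\le\mu\log n$ gives
$$
(1+K\beta)\,\frac cB\ge mI(\rho,M)+\mu\log n-O(\log\log n).
$$
Dividing by $m$ proves the claim with $a_-=1/K_2$. ∎

**Proposition 10 (Achievability).** *For every $M$ there is $a_+>0$ such that, for all $\mu\ge1$, the rate $I(M)+a_+/\sqrt\mu$ is achievable with vanishing error and at most $\mu\log n$ qubits of memory.*

*Proof.* The rate $\log|\mathcal X|$ needs no memory. By enlarging $a_+$, we may therefore assume that $\mu$ exceeds any given constant depending on $M$.

Alice stores blocks of $m=\lfloor\mu\log n/\lceil\log d\rceil\rfloor$ systems and applies Proposition 15 to each, with $\eta=n^{-3}$. For large $\mu$ this value of $\eta$ is admissible, and $|\mathcal X|^{-m/2}\le n^{-2}$. Each block then has error $n^{-3/2}(\log n)^{O(1)}$, so the total error vanishes. The remaining systems are measured directly at a cost of $O(\log n)$ bits. The rate is at most $I(M)+K\sqrt{3\lceil\log d\rceil/\mu}$, with $K$ from Proposition 15. ∎

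## VI. Extensions and Applications

*a. Extremal Measurements.* The rate in Theorem 5 has a closed form for the extreme points of the set of POVMs.

**Corollary 11.** *If $M$ is extremal, then for every $k(n)=o(\log n)$, including $k=0$,*
$$
R_k(M)=\max_\rho H(\rho,M).
$$

*Proof.* A POVM is extremal if and only if the map $(D_x)_x\mapsto\sum_xD_x$ is injective on Hermitian families with each $D_x$ supported on the support of $M_x$ [22]. Tensor powers of an injective map are injective, so $M^{\otimes m}$ has only the trivial decomposition. Lemma 1 and subadditivity of entropy give $I_{\rm ex}(M)=\max_\rho H(\rho,M)$. Proposition 6 gives the converse. The protocol of Proposition 7 now just measures $M$ on each system, which needs no quantum memory. ∎

*b. Qubit Measurements.* Every rank-one measurement has $I(M)=\log d$ by (2). In particular, the tetrahedral and the six-outcome Pauli measurements both have information gain one bit. The Pauli measurement attains this rate without memory, because shared randomness can choose the basis. The tetrahedral measurement has linearly independent rank-one effects and is therefore extremal. It costs two bits with sublogarithmic memory, and by Proposition 6 any fixed saving requires $\Omega(\log n)$ qubits.

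The hypothesis of Theorem 8(ii) is also easy to check for a qubit. Suppose that the effects are invertible and do not all commute. A maximizer then has rank two, and it is noncommuting unless it equals $\mathbb 1/2$. By (18) below, the hypothesis holds whenever $\sum_xM_x\log(M_x/\operatorname{tr}M_x)$ is not a multiple of the identity.

*c. An Unbounded Gap.* Let $u$ be the uniform superposition in $\mathbb C^d$, and put
$$
S=|u\rangle\langle u|+d^{-1/2}(\mathbb 1-|u\rangle\langle u|),\qquad M_0=\mathbb 1-S^2,\qquad M_x=S|x\rangle\langle x|S\quad(1\le x\le d).
$$
Suppose that $D_0+\sum_{x\ge1}c_xM_x=0$ with $D_0$ supported on the support of $M_0$. Applying both sides to $u$ gives $\sum_xc_xS|x\rangle=0$, so all $c_x$ and $D_0$ vanish. Thus $M$ is extremal. Its outcome on $u$ is uniform on $d$ values, so $R_k(M)\ge\log d$ for $k=o(\log n)$.

On the other hand, $\omega_x\le\|M_x\|\rho$ and Jensen's inequality give $I(M)\le\log\sum_x\|M_x\|\le\log3$.

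## VII. Conclusion

We have located the amount of quantum memory at which the information gain becomes the communication cost of a measurement. An unbounded but sublogarithmic memory yields precisely the exact simulation rate. A superlogarithmic memory yields $I(M)$, and it is necessary for this purpose for almost every measurement with at least three outcomes.

Three questions remain open. First, our bounds on the excess rate with $\mu\log n$ qubits leave a gap between $1/\mu$ and $1/\sqrt\mu$. Second, the tetrahedral measurement has a maximally mixed maximizer, so Theorem 8(ii) does not decide whether a finite $\mu$ brings its rate all the way down to one bit. Third, we do not know a single-letter formula for $I_{\rm ex}(M)$ in general.

## Appendix A: Rounding to an Exact Decomposition

**Lemma 12.** *For every $M$ there is a constant $\kappa\geq1$ with the following property. Let $N=M^{\otimes m}$ and $0<\zeta\le1$. Let $\{G_x\}_{x\in\mathcal X^m}$ be a finitely valued random family of positive operators with*
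$$
\max_x\|\mathbb EG_x-N_x\|\le\zeta,\qquad\mathbb E\Big\|\sum_xG_x-\mathbb 1\Big\|\le\zeta .
$$
*Then there is a decomposition $\tilde N$ of $N$, on the same probability space, with $\mathbb E\sum_x\|\tilde N_x-G_x\|\le\kappa^m\zeta^{1/4}$.*

*Proof.* Write $a\lesssim b$ if $a\le\kappa^mb$ for a constant $\kappa$ depending only on $M$. We correct first the supports, then the sum, and finally the mean.

Let $P_x$ project onto the support of $N_x$. We have $\mathbb E\operatorname{tr}[P_x^\perp G_x]\lesssim\zeta$ and $\mathbb E\operatorname{tr}G_x\lesssim1$. Positivity gives
$$
\|G_x-P_xG_xP_x\|\le2\|P_x^\perp G_x\|\le2\sqrt{\operatorname{tr}[P_x^\perp G_x]\operatorname{tr}G_x}.
$$
By the Cauchy–Schwarz inequality, the mean of the left-hand side is $\lesssim\zeta^{1/2}$.

Consider the map $(D_x)_x\mapsto\sum_xD_x$ on Hermitian families supported on the supports of the $M_x$. Its range contains $\mathbb 1$. Fix a linear right inverse $\Psi$ on this range. Then $\Psi^{\otimes m}$ is a right inverse of the corresponding map for $N$, and its norm is $\lesssim1$. Define
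$$
C_x=P_xG_xP_x+\Big[\Psi^{\otimes m}\Big(\mathbb 1-\sum_{x'}P_{x'}G_{x'}P_{x'}\Big)\Big]_x .
$$
The $C_x$ are Hermitian, supported on $P_x$, and sum to $\mathbb 1$. The variable $\Delta=\sum_x\|C_x-G_x\|$ has mean $\lesssim\zeta^{1/2}$.

Replace $C$ by $N$ on the event $\Delta>\zeta^{1/4}$, which has probability $\lesssim\zeta^{1/4}$. Since $\|N_x-G_x\|\le2+\|\sum_{x'}G_{x'}-\mathbb 1\|$, the modified family satisfies
$$
\mathbb E\sum_x\|C_x-G_x\|\lesssim\zeta^{1/4},\qquad C_x\ge-\zeta^{1/4}P_x,\qquad\|\mathbb EC_x-N_x\|\lesssim\zeta^{1/4}.
$$
The nonzero eigenvalues of $N_x$ are at least $\kappa^{-m}$. Hence there is a number $\eta\lesssim\zeta^{1/4}$ with $C_x\ge-\eta N_x$ and $\mathbb EC_x\le(1+\eta)N_x$ for all $x$. The operators
$$
\tilde N_x=N_x+\frac{C_x-\mathbb EC_x}{1+2\eta}
$$
are then positive, sum to $\mathbb 1$, and have mean $N_x$. Finally,
$$
\mathbb E\|\tilde N_x-C_x\|\le\|N_x-\mathbb EC_x\|+4\eta\,\mathbb E\|C_x\|\lesssim\zeta^{1/4}.
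$$
Summing over $x$ completes the proof. ∎

## Appendix B: Generic Measurements

**Proposition 13.** *If $|\mathcal X|\ge3$, then for almost every $M$ every maximizer in (1) is noncommuting for $M$.*

*Proof.* After discarding a null set, we may assume that all effects are invertible and that they are not all multiples of $\mathbb 1$. Then $I(M)>0$, so every maximizer has rank $r\ge2$.

We first derive a stationarity condition. Write a maximizer as $\rho=VV^\dagger$ with $V:\mathbb C^r\to A$ injective. Then
$$
I(\rho,M)=\sum_x\operatorname{tr}[V^\dagger M_xVL_x],\qquad L_x=\log(V^\dagger M_xV)-\log(V^\dagger V)-\log p(x).
$$
Along $\operatorname{tr}V^\dagger V=1$, the differential is $2\operatorname{Re}\operatorname{tr}[dV^\dagger\sum_xM_xVL_x]$. Thus $\sum_xM_xVL_x$ is a real multiple of $V$. Taking the trace against $V^\dagger$ identifies the multiple:
$$
\sum_xM_xVL_x=I(M)\,V. \tag{17}
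$$

Suppose now that $\rho$ commutes with every $\omega_x$. Let $P_1,\dots,P_g$ be its spectral projectors for the nonzero eigenvalues, with ranks $d_j$, and let $P^\perp$ project onto its kernel. Then $P_jM_xP_{j'}=0$ for $j\ne j'$. Put $M^j_x=P_jM_xP_j$ and $C^j_x=P^\perp M_xP_j$. On the range of $P_j$, put $L^j_x=\log(M^j_x/p(x))$. Equation (17) becomes
$$
\sum_xM^j_xL^j_x=I(M)P_j,\qquad\sum_xC^j_xL^j_x=0\qquad(1\le j\le g). \tag{18}
$$

We count dimensions. All sets below are definable in the real exponential field, which is o-minimal [23]. We use three standard facts about definable sets [24, Chapter 4]. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. Projection does not increase dimension. A set with empty interior has positive codimension and measure zero.

Fix the ranks $d_1,\dots,d_g$, and put $e=\sum_{j<j'}d_jd_{j'}$. The tuples $(P_1,\dots,P_g)$ form a manifold of dimension $2e+2r(d-r)$. There are finitely many choices of ranks. It therefore suffices to show that, for each tuple, the measurements with a commuting maximizer having these spectral projectors form a set of codimension greater than $2e+2r(d-r)$. We obtain conditions on three disjoint groups of matrix blocks.

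First, the equations $P_jM_xP_{j'}=0$ impose $2(|\mathcal X|-1)e$ independent real conditions.

Second, fix the blocks $M^j_x$. These determine $p$. Indeed, on states $\sum_jr_jP_j$ the function (2) equals $H(p)$ plus a linear function of the $r_j$, and $H$ is strictly concave. Hence the $L^j_x$ are fixed too. Label one outcome by $1$. Using $\sum_xC^j_x=0$, the second equation in (18) reads
$$
\sum_{x\ne1}C^j_x(L^j_x-L^j_1)=0 .
$$
This imposes $2d_j(d-r)$ independent real conditions unless the differences $L^j_x-L^j_1$ have a common nonzero kernel vector $v$. For such a vector, the first equation in (18) would give $L^j_xv=I(M)v$ for every $x$. Then $M^j_xv=2^{I(M)}p(x)v$, and summing over $x$ would give $I(M)=0$, a contradiction. The blocks $C^j_x$ therefore contribute codimension $2r(d-r)$.

If $g\ge2$, then $e>0$, and these two contributions suffice because $|\mathcal X|\ge3$.

If $g=1$, we need one further condition on the diagonal block. Here $p(x)=\operatorname{tr}M^1_x/r$, so (18) requires
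$$
\sum_xM_x^1\log(M_x^1/\operatorname{tr}M_x^1)
$$
to be a multiple of the identity. This is a real analytic condition on the connected set of POVMs on $\mathbb C^r$ with invertible effects. For the POVM $(\mathbb 1-\frac12|v\rangle\langle v|,\frac12|v\rangle\langle v|,0,\dots,0)$, with $v$ a unit vector, the displayed operator has eigenvalues $1-\log(2r-1)$ and $-\frac12\log(2r-1)$. These differ for every integer $r$. By continuity, the condition also fails at nearby POVMs with invertible effects. Its solution set therefore has empty interior, and hence positive codimension. ∎

## Appendix C: Cited Results

**Proposition 14** (Hirschman [25]). *Let $g$ be bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and holomorphic in its interior. Then for $0<\theta<1$,*
$$
\log|g(\theta)|\le\frac{\sin\pi\theta}2\int_{-\infty}^\infty\left(\frac{\log|g(is)|}{\cosh\pi s-\cos\pi\theta}+\frac{\log|g(1+is)|}{\cosh\pi s+\cos\pi\theta}\right)ds .
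$$

The next statement collects the finite-blocklength estimates from the achievability proof in [4], before the smoothing parameter is specialized there.

**Proposition 15** ([4, Section V A]). *For every $M$ there is a constant $K$ such that the following holds whenever $2^{-m/K}\le\eta\le1/2$. With shared randomness and no memory restriction, $M^{\otimes m}$ can be simulated using at most*
$$
mI(M)+K\big(\sqrt{m\log(1/\eta)}+\log(m+1)\big)
$$
*bits, with diamond-norm error at most*
$$
(m+1)^{d^2-1}\big(4\eta+4\sqrt{2\eta}+2|\mathcal X|^{-m/2}\big).
$$
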